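# A SHORT PROOF OF THE LAGRANGIAN BOUND FOR THE SUM OF THE JOB COMPLETION TIMES IN THE TWO-MACHINE FLOW SHOP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van de Velde obtained a lower bound on the sum of the completion times of $n$ jobs in a non-preemptive two-machine flow shop by solving a Lagrangian relaxation over permutation schedules, with one multiplier common to all jobs. We write this bound explicitly as a sum over pairs of jobs. The formula shows that the subproblem is solved by sorting and that the best common multiplier is a weighted quantile, which can be found in $O(n^2)$ rather than $O(n^2\log n)$ operations. It also shows that the bound dominates the two Ignall and Schrage bounds, when all three account for the same initial idle time of the second machine. Van de Velde's two theorems on precedence constraints receive short proofs as well.

**Keywords**

Flow shop scheduling, Lagrangian relaxation, lower bounds, weighted median, dominance.

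## 1. Introduction

In a two-machine flow shop, job $i$ ($i=1,\ldots,n$) must spend $p_{1i}>0$ time units on machine 1 and afterwards $p_{2i}>0$ time units on machine 2. Operations may not be interrupted or overlap on a machine. A *permutation schedule* uses a single job order for both machines. We consider the problem $F2||\sum C_i$ of minimizing the sum of the times $C_i$ at which the jobs leave machine 2. It is strongly NP-hard (Garey et al. [4]).

Ignall and Schrage [7] gave two lower bounds, one for each machine. Van de Velde [12] showed that these are the endpoints of a family of Lagrangian bounds $L(c)$, $0\le c\le1$, that each member is computed by sorting, and that the best member can be found in $O(n^2\log n)$ time. This is the main result of [12], although it is not numbered there. Later work has sought stronger bounds, by means of slack variables (Hoogeveen and van de Velde [6]), positional completion times (Hoogeveen et al. [5]) and network flows (Detienne et al. [3]).

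The derivation in [12] first restricts attention to permutation schedules, by a theorem of Conway et al. [2]. It then converts the subproblem into a linear ordering problem and identifies a case that is solvable by an interchange argument. Finally, it takes the validity and concavity of the bound from Lagrangian theory and maximizes the bound by a binary search guided by ascent directions. We replace these steps by one observation: *each pair of jobs contributes one of two numbers to the bound, and hence at least the smaller one.* The only outside result we use is linear-time median finding, and it is needed only to remove the factor $\log n$.

The relaxation, the sorting rule and the precedence rules are all due to van de Velde, and our tools are classical. Counting delays by pairs is a familiar proof of Smith's shortest processing time rule [11]; see, for example, Motwani et al. [10]. Jaeckel [8] solved a closely related one-parameter problem in regression by a weighted median of pairwise slopes. Our contribution is the shorter derivation that these ideas give when applied to the flow shop bound. We are not aware of an earlier such application.

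Section 2 proves the main result and then applies the same count to the strengthening procedure and to theorem 1 of [12]. Section 3 proves the lemma and theorem 2 of [12]. Section 4 contains some closing remarks.

## 2. The relaxation

Let machine $h$ become available at time $t_h\ge0$. The original problem has $t_1=t_2=0$; other values occur in the nodes of a search tree.

For a permutation $\pi$, write $j\prec i$ if job $j$ comes before job $i$. If each machine follows $\pi$ without regard to the other, then machine $h$ completes job $i$ at time

$$C_{hi}=t_h+p_{hi}+\sum_{j:\,j\prec i}p_{hj}.$$

The Lagrangian problem of [12], with common multiplier $c\in[0,1]$, is

$$L(c)=\min_\pi F(\pi,c),\qquad F(\pi,c)=\sum_{i=1}^n\bigl(c\,(C_{1i}+p_{2i})+(1-c)\,C_{2i}\bigr).\tag{LR}$$

Define

$$q_j=cp_{1j}+(1-c)p_{2j},\qquad K(c)=\sum_{i=1}^n\bigl(p_{2i}+c(t_1+p_{1i})+(1-c)t_2\bigr).$$

Substituting for $C_{hi}$ gives

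$$F(\pi,c)=K(c)+\sum_{(j,i):\,j\prec i}q_j.\tag{1}$$

Thus every pair of jobs contributes the $q$-value of its earlier member.

Let $p_{h(1)}\le\cdots\le p_{h(n)}$ be the sorted processing times on machine $h$. The two single-machine bounds are

$$B_1=nt_1+\sum_{k=1}^n(n-k+1)p_{1(k)}+\sum_{i=1}^np_{2i},\qquad B_2=nt_2+\sum_{k=1}^n(n-k+1)p_{2(k)}.$$

Machine 2 cannot start before $t_1+p_{1(1)}$. We may therefore raise $t_2$ to $\max\{t_2,\,t_1+p_{1(1)}\}$ without losing any schedule, as is also done in [12, section 4]. After this adjustment, $B_1$ and $B_2$ are the Ignall and Schrage bounds. Everything below holds with or without the adjustment.

**THEOREM 1**

(a) For $0\le c\le1$, a permutation solves (LR) if and only if it lists the jobs in non-decreasing order of $q_j$, and

$$L(c)=K(c)+\sum_{i<j}\min\{q_i,q_j\}.\tag{2}$$

(b) For $0\le c\le1$, every feasible schedule satisfies $\sum C_i\ge L(c)$.

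(c) We have $L(1)=B_1$ and $L(0)=B_2$. Hence $\max_{0\le c\le1}L(c)\ge\max\{B_1,B_2\}$.

(d) The function $L$ is continuous, concave and piecewise linear. Its breakpoints in $(0,1)$ are the values of $c$ at which $q_i=q_j$ for two jobs with $(p_{1i},p_{2i})\ne(p_{1j},p_{2j})$. Its maximum and a maximizer can be found with $O(n^2)$ arithmetic operations and comparisons.

*Proof of (a)–(c)*

(a) In (1), the pair $\{i,j\}$ contributes at least $\min\{q_i,q_j\}$. Equality holds for all pairs precisely when $\pi$ is sorted.

(b) Let $\pi$ be the order of the jobs on machine 2. When job $i$ starts there, at time $C_i-p_{2i}$, machine 1 has finished $i$ and all $j\prec i$, and machine 2 has finished all $j\prec i$. Therefore

$$C_i\ge C_{1i}+p_{2i}\qquad\text{and}\qquad C_i\ge C_{2i}.\tag{3}$$

Weighting these inequalities by $c$ and $1-c$ and summing over $i$ gives $\sum C_i\ge F(\pi,c)\ge L(c)$.

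(c) In a sorted permutation, the $k$th job is the earlier member of $n-k$ pairs. So (1) reduces to $B_1$ for $c=1$ and to $B_2$ for $c=0$. □

### 2.1. SOLVING THE LAGRANGIAN DUAL

Each minimum in (2) has at most one breakpoint, so the maximum of $L$ can be located directly.

*Proof of (d)*

Put $d_j=p_{1j}-p_{2j}$, so that $q_j=p_{2j}+cd_j$, and number the jobs so that $d_1\le\cdots\le d_n$. With $x^+=\max\{x,0\}$, we have $\min\{q_i,q_j\}=q_j-(q_j-q_i)^+$ for $i<j$. If $d_i=d_j$, the last term does not depend on $c$. Otherwise it equals $w_{ij}(c-c_{ij})^+$, where

$$w_{ij}=d_j-d_i>0,\qquad c_{ij}=(p_{2i}-p_{2j})/w_{ij}.$$

Hence (2) reads

$$L(c)=\alpha+\beta c-\sum_{(i,j):\,d_i<d_j}w_{ij}(c-c_{ij})^+,\tag{4}$$

where $\alpha$ is a constant and $\beta=n(t_1-t_2)+\sum_j\bigl(p_{1j}+(j-1)d_j\bigr)$. This proves the claims about the shape and the breakpoints of $L$.

The slope of $L$ to the right of $c$ is $\beta$ minus the total weight of the $c_{ij}\le c$. Let $\gamma$ be the first $c_{ij}$, in increasing order, at which the accumulated weight reaches $\beta$. Put $\gamma=-\infty$ if $\beta\le0$, and $\gamma=+\infty$ if $\beta$ exceeds the total weight. The slope is positive before $\gamma$ and non-positive from $\gamma$ on. So *the point $c^*$ of $[0,1]$ nearest to $\gamma$ is a maximizer*, and (2) gives $L(c^*)$ in $O(n^2)$ operations.

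Sorting the $c_{ij}$ yields $\gamma$ in $O(n^2\log n)$ operations, which is the bound of [12]. The usual weighted selection procedure avoids the sorting. The median of $N$ numbers can be found in $O(N)$ operations (Blum et al. [1]). Take the median $m$ of the remaining $c_{ij}$, and let $W_<$ and $W_\le$ be the weights of those below $m$ and of those at most $m$.

- If $\beta\le W_<$, continue with the values below $m$.
- If $W_<<\beta\le W_\le$, then $\gamma=m$.
- If $W_\le<\beta$, continue with the values above $m$, replacing $\beta$ by $\beta-W_\le$.

Each round at least halves the list, so the total work is $O(n^2)$. □

The inequality in (c) can be strict. For two jobs with processing times $(1,3)$ and $(2,1)$, and with $t_1=0$ and $t_2=1$, we get $L(c)=7+2c-3(c-\tfrac23)^+$. Thus $B_2=7$ and $B_1=8$, while $L(\tfrac23)=8\tfrac13$.

### 2.2. STRENGTHENING THE LOWER BOUND

Now give job $i$ its own multiplier $\lambda_i\in[0,1]$, which replaces $c$ in the $i$th terms of $F$ and $K$. With $a_{ij}=\lambda_ip_{1j}+(1-\lambda_i)p_{2j}$, the inequalities (3) and the same count give, for every feasible schedule with order $\pi$ on machine 2,

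$$\sum_{i=1}^nC_i\ \ge\ F(\pi,\lambda)=K(\lambda)+\sum_{(j,i):\,j\prec i}a_{ij}\ \ge\ K(\lambda)+\sum_{i<j}\min\{a_{ij},a_{ji}\}.\tag{5}$$

A permutation attains the right-hand side, and so minimizes $F(\cdot,\lambda)$, if $a_{ij}\le a_{ji}$ whenever $j\prec i$. These conditions hold for the sorted permutation at $\lambda=(c^*,\ldots,c^*)$.

Keep that permutation and vary one multiplier $\lambda_i$. The $n-1$ conditions that involve it, together with $0\le\lambda_i\le1$, define an interval containing its current value. Since $F$ is affine in $\lambda_i$, moving to the better endpoint gives a valid bound that is at least as large. Doing so for each job in turn takes $O(n^2)$ operations. This is the perturbation procedure of [12, section 2.2].

### 2.3. PRECEDENCE CONSTRAINTS

Let $L(c,i\to j)$ be the minimum of $F(\pi,c)$ subject to $i\prec j$. By the proof of theorem 1(b), it is a lower bound for all schedules in which $i$ precedes $j$ on machine 2. If it exceeds the value of a known schedule, that order can be excluded.

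Theorem 1 of [12], which is traced there to Monma and Sidney [9], states that for $q_j<q_i$ some minimizer has $j$ directly after $i$. Counting pairs shows this for every minimizer and also gives the value.

**THEOREM 2**

Let $0\le c\le1$ and $q_j<q_i$. In every permutation that minimizes $F(\pi,c)$ subject to $i\prec j$, job $j$ directly follows job $i$. Moreover,

$$L(c,i\to j)=L(c)+q_i-q_j+\sum_{k:\,q_j<q_k<q_i}\min\{q_k-q_j,\ q_i-q_k\}.\tag{6}$$

*Proof*

The pair $\{i,j\}$ contributes $q_i$ to (1). For any other job $k$, the pairs $\{k,i\}$ and $\{k,j\}$ together contribute

$$2q_k,\qquad q_i+q_k,\qquad\text{or}\qquad q_i+q_j,$$

according as $k$ is before, between or after $i$ and $j$. As $q_i>q_j$, the middle value exceeds the average of the other two. The contribution is therefore at least $\min\{2q_k,\,q_i+q_j\}$, and strictly more if $k$ lies between. Each remaining pair contributes at least its smaller $q$-value.

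Sorting the jobs, with the block $ij$ treated as one item of value $(q_i+q_j)/2$, attains all these lower bounds at once. So every minimizer attains them all, and has no job between $i$ and $j$. Subtracting (2) term by term gives (6). □

## 3. Dominance criteria

Let $[k]$ denote the job in position $k$ of a sequence. In the corresponding permutation schedule, the earliest starting times on machine 2 are

$$S_k=\max\bigl\{t_1+p_{1[1]}+\cdots+p_{1[k]},\ S_{k-1}+p_{2[k-1]}\bigr\},\tag{7}$$

where the second argument is $t_2$ for $k=1$. The sum of the completion times is $\sum_k S_k+\sum_k p_{2[k]}$, and its second term does not depend on the order.

In any feasible schedule, the starting times on machine 2, taken in the order of that machine, satisfy (7) with "$\ge$". Hence some permutation schedule is optimal. The lemma and theorem 2 of [12] both follow from the monotonicity of (7).

**THEOREM 3**

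Let $p_{1i}\le p_{1j}$ and $p_{2i}\le p_{2j}$.

(a) If a partial sequence contains $j$ and ends with $i$, then interchanging $i$ and $j$ does not increase the sum of its completion times.

(b) If $p_{2i}=p_{2j}$, then $i$ precedes $j$ in some optimal permutation.

*Proof*

Interchange $i$ and $j$ in a sequence in which $j$ precedes $i$. No partial sum $p_{1[1]}+\cdots+p_{1[k]}$ increases. In case (a), $p_{2[k]}$ can increase only in the last position, and that value does not occur in (7). In case (b), no $p_{2[k]}$ changes. In both cases, induction on $k$ shows that no $S_k$ increases. This proves (a). For (b), apply the interchange to an optimal permutation, if $i$ does not already precede $j$ in it. □

## 4. Conclusions

The sorting rule, the optimal common multiplier, the comparison with the Ignall and Schrage bounds and the cost of a precedence constraint all follow from the pair count (1). The bound $L(c^*)$ itself is that of [12]; only its derivation and the worst-case cost of computing it are improved. We have not revisited the computational experiments of that paper.

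## References

[1] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, Time bounds for selection, J. Comput. Syst. Sci. 7(1973)448–461.

[2] R.W. Conway, W.L. Maxwell and L.W. Miller, *Theory of Scheduling* (Addison–Wesley, Reading, MA, 1967).

[3] B. Detienne, R. Sadykov and S. Tanaka, The two-machine flowshop total completion time problem: Branch-and-bound algorithms based on network-flow formulation, Eur. J. Oper. Res. 252(2016)750–760.

[4] M.R. Garey, D.S. Johnson and R. Sethi, The complexity of flowshop and jobshop scheduling, Math. Oper. Res. 1(1976)117–129.

[5] H. Hoogeveen, L. van Norden and S. van de Velde, Lower bounds for minimizing total completion time in a two-machine flow shop, J. Scheduling 9(2006)559–568.

[6] J.A. Hoogeveen and S.L. van de Velde, Stronger Lagrangian bounds by use of slack variables: Applications to machine scheduling problems, Math. Progr. 70(1995)173–190.

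[7] E. Ignall and L. Schrage, Application of the branch and bound technique to some flow-shop scheduling problems, Oper. Res. 13(1965)400–412.

[8] L.A. Jaeckel, Estimating regression coefficients by minimizing the dispersion of the residuals, Ann. Math. Statist. 43(1972)1449–1458.

[9] C.L. Monma and J.B. Sidney, Sequencing with series-parallel precedence constraints, Math. Oper. Res. 4(1979)215–224.

[10] R. Motwani, S. Phillips and E. Torng, Nonclairvoyant scheduling, Theor. Comput. Sci. 130(1994)17–47.

[11] W.E. Smith, Various optimizers for single-stage production, Naval Res. Logist. Quart. 3(1956)59–66.

[12] S.L. van de Velde, Minimizing the sum of the job completion times in the two-machine flow shop by Lagrangian relaxation, Ann. Oper. Res. 26(1990)257–268.
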